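\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{Extremal Imbalance in Playable Two-Player $RPS$ Games:\\ Exact Bounds, Rigidity and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-player Rock-Paper-Scissors ($RPS$) game is playable if it has a totally mixed equilibrium. Maimon stated that an iterated blow-up $T_n$ of the three-object game maximizes, among playable games on $2n+1$ objects, every Schur-convex function of the scores and of the equilibrium. We strengthen the statement on score variance to a sharp stability theorem: a playable game on $2n+1$ objects with $n^2+D$ cyclic triangles has the structure of $T_n$ outside a subgame on at most $D+5$ objects. The statement on equilibria is false for every $n\ge3$, and we give the optimal bounds that replace it. The largest probability that $k$ objects can carry in a playable game is the same for every odd or countably infinite number of objects greater than $k$, and $T_n$ attains it only for $k\le4$. Nevertheless, among playable games of its size, $T_n$ uniquely maximizes the Gini index of the equilibrium and uniquely minimizes its R\'enyi entropy of every order $\alpha\ge3/4$. The latter fails for $0<\alpha\le3/10$ and large $n$. Finally, the games $T_n$, $0\le n\le\infty$, are the only finite or countable playable games with tie probability at least $1/4$.
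\end{abstract}

\tableofcontents

\section{Introduction: Playable Games and Their Extremes}

Cyclic dominance of the $RPS$ kind is a standard explanation for the coexistence of competing types, as in the mating strategies of side-blotched lizards \cite{SL}. With more than three types, one can ask how lopsided the competition can become before some type disappears. Maimon \cite{M1} posed this as an extremal problem. He measured imbalance in two ways: by the spread of the numbers of wins of the objects, and by the spread of their equilibrium probabilities. We begin with the definitions needed to state his answer.

\begin{defi}[$RPS$ Game]
An $RPS$ game $G$ is a tournament on a finite or countable set of \emph{objects}. We write $u\to v$ if $u$ beats $v$. The payoff matrix $A$ is skew-symmetric, with $A_{uv}=1$ when $u\to v$. The \emph{score} $s_v$ is the number of objects that $v$ beats.
\end{defi}

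\begin{defi}[Playable]
The game $G$ is \emph{playable} if $Ap=0$ for some probability vector $p$ with all entries positive. We call such a $p$ an \emph{equilibrium}, and write $p(X)=\sum_{v\in X}p_v$.
\end{defi}

The equation $Ap=0$ says that each object $v$ beats a set of probability $(1-p_v)/2$ and loses to a set of the same probability. A finite playable game has an odd number of objects and a unique equilibrium \cite{FR1,LLL}. For infinite games, our bounds hold for every equilibrium.

\begin{defi}[Layers and Towers]
For a game $H$, let $L(H)$ be the game with two new objects $x,y$ such that $x\to y$ and $y\to w\to x$ for all $w\in H$. Let $T_0$ have one object, and let $T_n=L(T_{n-1})$. Let $T_\infty$ have objects $x_i,y_i$ for $i\ge1$, with $x_i\to y_i\to w\to x_i$ for every object $w$ of index greater than $i$. We call these games \emph{towers}. Their equilibria are
\[
\pi_n=(3^{-1},3^{-1},3^{-2},3^{-2},\dots,3^{-n},3^{-n},3^{-n}),\qquad
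\pi_\infty=(3^{-1},3^{-1},3^{-2},3^{-2},\dots),
\]
with $\pi_0=(1)$. When $n=\infty$, ``$2n+1$ objects'' means countably infinitely many.
\end{defi}

The main theorem of \cite[Section 3.1]{M1} asserts that $T_n$ is the most imbalanced playable game on $2n+1$ objects for two classes of measures. The class $S_u$ consists of the measures that respect majorization of scores, and the class $S_N$ of those that respect majorization of equilibria. The theorem also asserts that $T_n$ is the only maximizer of score variance and of tie probability, and that it maximizes the entropy of the score distribution. We do not revisit this last measure. The sequel \cite{M2} treats games with more players.

For the class $S_N$, the argument in \cite{M1} maximizes the probabilities one after another. This gives a lexicographic maximum, which need not majorize the other equilibria.

\begin{ex}[A Game on Seven Objects]\label{ex:E}
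Let $E$ be the following game.
\[
\begin{array}{c|ccccccc}
\text{object}&1&2&3&4&5&6&7\\\hline
\text{beats}&2,4,6&3,5,6,7&1,5&2,3,7&1,4,7&3,4,5&1,3,6\\
35\,p_v&9&7&7&5&5&1&1
\end{array}
\]
The beaten sets have weights $13,14,14,15,15,17,17$, so $p$ is an equilibrium. Its five largest entries sum to $33/35$, while those of $\pi_3$ sum to $25/27<33/35$. Thus $\pi_3$ does not majorize $p$.
\end{ex}

The statements in \cite{M1} about tie probability and equilibrium entropy were deduced from this majorization, so they also need new proofs. We prove three theorems, stated in full in Section~\ref{sec:main}.
\begin{enumerate}
\item Theorem~\ref{thm:share} gives the optimal bounds on the partial sums of an equilibrium. The maximum probability of $k$ objects, over all playable games with more than $k$ objects, is attained on $k+1$ or $k+2$ objects.
\item Theorem~\ref{thm:nash} shows that $T_n$ is the unique extremal playable game of its size for a cone of measures containing tie probability and Shannon entropy. For ties it gives more than was asserted in \cite{M1}: every tower has more ties than every other playable game, whatever their sizes.
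\item Theorem~\ref{thm:score} describes the finite playable games whose score variance is close to the maximum, with a sharp bound. The uniqueness statement of \cite{M1} for score variance is its case of zero deficit.
\end{enumerate}

\subsubsection*{Earlier Work}
Tournament games were studied by Fisher and Ryan \cite{FR1,FR2,FR3} and by Laffond, Laslier and Le Breton \cite{LLL}. Finite playable games are the \emph{positive tournaments} of \cite{FR2}. The size of individual probabilities is the subject of \cite{FR3}, and the upper bound $1/3$ for one probability is known; see also \cite{M1}. Small probabilities in general win-lose games are studied in \cite{HIPT}. Playable games on seven objects have been enumerated \cite{FR2,Th}, and we claim no novelty for the game $E$. Pfaffians of tournament matrices are studied in \cite{KMPRS}, with computer tables up to order $12$. Our proofs do not rely on these enumerations.

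\subsection{Tools for Finding Equilibria}

We record three standard facts. For an edge $u\to v$, put
\[
C(u,v)=\{w: v\to w\to u\},\qquad I(u,v)=\{w:u\to w\to v\}.
\]
In a playable game, subtracting row $v$ of $Ap=0$ from row $u$ gives
\begin{equation}\label{eq:pair}
p(C(u,v))=\frac{p_u+p_v}{2}+p(I(u,v)).
\end{equation}
In particular, every edge lies in a cyclic triangle.

A nonempty set $Z$ of objects is a \emph{module} if each object outside $Z$ beats all of $Z$ or loses to all of $Z$. Merging $Z$ to one object gives a game $G/Z$. We say that $G$ is the \emph{blow-up} of that object by the subgame $G[Z]$.

\begin{lem}\label{lem:blow}
Let $Z$ be a module. A positive probability vector $p$ is an equilibrium of $G$ if and only if $p_Z/p(Z)$ is an equilibrium of $G[Z]$ and the merged vector is an equilibrium of $G/Z$.
\end{lem}

\begin{proof}
The equations at objects outside $Z$ are the same in $G$ and $G/Z$. For $v\in Z$ we have $(Ap)_v=(A_Zp_Z)_v+\kappa$, where $\kappa$ is the payoff of the merged object. Since $p_Z^\top A_Zp_Z=0$, these entries all vanish exactly when $\kappa=0$ and $A_Zp_Z=0$.
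\end{proof}

Thus the equilibria of $L(H)$ are the vectors $Lq=(\frac13,\frac13,\frac13q)$ with $q$ an equilibrium of $H$.

The third fact is the Pfaffian description of the kernel, used for games by Kaplansky \cite{Ka}, together with the Hadamard bound (compare \cite[Theorem 5.1]{KMPRS}).

\begin{lem}\label{lem:pf}
The payoff matrix of a game on an even number of objects is invertible. For any game on $2m+1$ objects, the kernel is spanned by a vector $z$ of odd integers, where $|z_v|$ is the absolute value of the Pfaffian of $A$ with row and column $v$ deleted. Moreover,
\[
\|z\|_1\le(2m+1)^{(m+1)/2},
\]
and $(|z_v|/\|z\|_1)_v$ is the equilibrium of some playable game on $2m+1$ objects.
\end{lem}

\begin{proof}
In even order, the Pfaffian is a sum of an odd number of terms $\pm1$, so it is odd. In order $2m+1$ the rank is therefore $2m$, and the kernel is spanned by the principal Pfaffians of order $2m$ with alternating signs. Border $A$ by a row and a column of signs, chosen so that expansion along the new row gives Pfaffian $\pm\|z\|_1$. Hadamard's inequality gives $\|z\|_1^2\le(2m+1)^{m+1}$. Finally, conjugating $A$ by the diagonal matrix of the signs of $z$ gives a payoff matrix that annihilates $(|z_v|)_v$.
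\end{proof}

We call $z$ the \emph{Pfaffian vector} of the game.

\section{Measures of Imbalance}

\subsection{Imbalance of Scores}

Let $G$ have $\nu=2n+1<\infty$ objects and $c(G)$ cyclic triangles. Counting transitive triples by their winner gives the classical identity
\begin{equation}\label{eq:tri}
c(G)=\binom{\nu}{3}-\sum_v\binom{s_v}{2}=\frac{\nu^3-\nu}{24}-\frac12\sum_v(s_v-n)^2.
\end{equation}
Since $c(L(H))=c(H)+|H|$, we have $c(T_n)=n^2$.

\begin{defi}[Deficit]
The \emph{deficit} of $G$ is $D(G)=c(G)-n^2$.
\end{defi}

By \eqref{eq:tri}, the variance of wins minus losses in $G$ equals that in $T_n$ minus $8D(G)/\nu$. So the deficit measures the distance from the maximum in the variance imbalance $UI_v$ of \cite{M1}. Note that $D(L(H))=D(H)$.

\subsection{Imbalance of Equilibria}

For a probability vector $p$, let $h_k(p)$ be the sum of its $k$ largest entries, padding with zeros if necessary, and let $t_k(p)=1-h_k(p)$. We write $p\prec p'$, and say that $p'$ \emph{majorizes} $p$, if $h_k(p)\le h_k(p')$ for all $k$. Each $h_k$ is a measure in $S_N$.

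The \emph{tie probability} is $\tau(p)=\sum_vp_v^2$. The \emph{R\'enyi entropy} of order $\alpha\in(0,\infty)$ is $(1-\alpha)^{-1}\ln\sum_vp_v^\alpha$, read as Shannon entropy at $\alpha=1$. On $\nu<\infty$ objects, the \emph{Gini index} and the \emph{Hoover index} are, respectively,
\begin{equation}\label{eq:indices}
\frac1\nu\Big(\nu+1-2\sum_{k\ge0}t_k(p)\Big)
\qquad\text{and}\qquad
\frac12\sum_v\Big|p_v-\frac1\nu\Big|=\max_{0\le k<\nu}\Big(h_k(p)-\frac k\nu\Big).
\end{equation}

\begin{defi}[The Cone $\Phi$]
Let $\Phi$ be the set of continuous functions $\phi$ on $[0,1]$ with $\phi(0)=0$ that are $C^2$ on $(0,1]$ and for which $x^{5/4}\phi''(x)$ is positive and nondecreasing. Put $F_\phi(p)=\sum_v\phi(p_v)$.
\end{defi}

This cone contains $x\ln x$, and $x^\alpha/(\alpha-1)$ for all $\alpha\ge3/4$ with $\alpha\ne1$. It is closed under replacing $\phi(x)$ by $\phi(x/3)$.

For $\phi\in\Phi$ we have $\phi''(x)=O(x^{-5/4})$, and
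$\phi(x)=\phi'(1)x-\int_0^1\min(x,\theta)\phi''(\theta)\,d\theta$. Summing over the objects gives
\begin{equation}\label{eq:rep}
F_\phi(p)=\phi'(1)-\int_0^1M_p(\theta)\phi''(\theta)\,d\theta,\qquad
M_p(\theta)=\sum_v\min(p_v,\theta)=\min_{k\ge0}\big(k\theta+t_k(p)\big).
\end{equation}
For infinite $p$ the value may be $-\infty$, but $F_\phi(\pi_\infty)$ is finite because $\phi(x)=O(x^{3/4})$. By \eqref{eq:rep}, $p\prec p'$ implies $F_\phi(p)\le F_\phi(p')$. If the two values are equal and finite, then $M_p=M_{p'}$, so $p$ and $p'$ have the same nonzero entries up to order.

\section{The Most Imbalanced Playable Games}\label{sec:main}

\begin{thm}[Exact Bounds]\label{thm:share}
For each $k\ge1$ there is a number $\sigma_k<1$ with the following property. For every $n\le\infty$ with $2n+1>k$, the maximum of $h_k(p)$ over equilibria of playable games on $2n+1$ objects equals $\sigma_k$. The first values are
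\[
(\sigma_1,\dots,\sigma_6)=\Big(\frac13,\ \frac23,\ \frac79,\ \frac89,\ \frac{33}{35},\ \frac{34}{35}\Big).
\]
For $2n+1>k$, we have $h_k(\pi_n)=\sigma_k$ if and only if $k\le4$.
\end{thm}

\begin{thm}[Rigidity]\label{thm:nash}
Let $p$ be an equilibrium of a playable game $G$ on $2n+1$ objects, where $0\le n\le\infty$.
\begin{enumerate}
\item[(a)] For every $\phi\in\Phi$ we have $F_\phi(p)\le F_\phi(\pi_n)$, with equality only if $G\cong T_n$. In particular, $T_n$ uniquely minimizes the R\'enyi entropy of each order $\alpha\in[3/4,\infty)$.
\item[(b)] If $n<\infty$, the Gini index of $p$ is at most that of $\pi_n$, with equality only if $G\cong T_n$.
\item[(c)] We have $\tau(p)\ge1/4$ if and only if $G\cong T_n$.
\end{enumerate}
On the other hand, for each $\alpha\in(0,3/10]$ and all sufficiently large finite $n$, the tower $T_n$ does not minimize the R\'enyi entropy of order $\alpha$ among playable games of its size.
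\end{thm}

\begin{thm}[Stability]\label{thm:score}
Every finite playable game $G$ has $D(G)\ge0$ and is of the form $L^j(H)$, where $j\ge0$ and $H$ is a playable game with
\[
|H|\le D(G)+5.
\]
This bound is best possible for every even deficit $D\ge2$.
\end{thm}

By Lemma~\ref{lem:blow}, the last theorem also links the two forms of imbalance: the equilibrium of $G$ agrees with that of the tower on all but at most $D(G)+5$ objects. The first two theorems show that measures in $S_N$ can disagree about the most imbalanced game.

\begin{cor}
For $3\le n\le\infty$, no playable game on $2n+1$ objects maximizes every measure in $S_N$. For finite $n$, the tower $T_n$ maximizes the Hoover index among playable games of its size if and only if $2n+1\le17$.
\end{cor}

\begin{proof}
Only $T_n$ maximizes $\tau$, and for $n\ge3$ it does not maximize $h_5$.

Put $\nu=2n+1$ and $\sigma_0=0$. By \eqref{eq:indices}, the largest Hoover index is $\max_{0\le k<\nu}(\sigma_k-k/\nu)$. The tower attains it exactly when this maximum is attained at some $k\le4$. We have $\sigma_5-\sigma_4=17/315$, $\sigma_6-\sigma_4=26/315$ and $1-\sigma_4=35/315$. Hence $\sigma_k-\sigma_4\le17(k-4)/315$ for all $k\ge4$. If $\nu\le17$, then $1/\nu>17/315$, and the maximum is attained at some $k\le4$. If $\nu\ge19$, then $1/\nu<17/315$, and $\sigma_k-k/\nu$ is strictly increasing for $0\le k\le5$.
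\end{proof}

\subsection{The Largest Share of $k$ Objects is Independent of the Size of the Game}

We prove Theorem~\ref{thm:share}. Let $k^+$ be the least odd integer greater than $k$. Define $\sigma_k$ as the maximum of $h_k$ over the finitely many playable games on $k^+$ objects. Then $\sigma_k<1$, and we put $\rho=\sigma_k/(1-\sigma_k)$. By Lemma~\ref{lem:pf}, if $x$ is in the kernel of \emph{any} game on $k^+$ objects and $K$ is a set of $k$ of its objects, then
\begin{equation}\label{eq:small}
\sum_{v\in K}|x_v|\le\rho\sum_{v\notin K}|x_v|.
\end{equation}

Now let $p$ be an equilibrium of a playable game with more than $k$ objects. Let $K$ be a set of $k$ objects and $R$ its complement. We show that $p(K)\le\rho\,p(R)$, that is, $p(K)\le\sigma_k$. The method is to write $p$ as a combination of kernel vectors of subgames on $k^+$ objects, with no cancellation outside $K$.

\subsubsection*{Even $k$}
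For $v\in R$ put $a_v=(A_{uv})_{u\in K}$. The rows of $Ap=0$ indexed by $K$ give
\[
p_K=-\sum_{v\in R}p_vA_K^{-1}a_v.
\]
The vector $(-A_K^{-1}a_v,1)$ is in the kernel of the subgame on $K\cup\{v\}$; its last equation holds because $A_K^{-1}$ is skew-symmetric. So $\|A_K^{-1}a_v\|_1\le\rho$ by \eqref{eq:small}, and $p(K)\le\rho\,p(R)$.

\subsubsection*{Odd $k$}
Let $z$ be the Pfaffian vector of the subgame on $K$, extended by zero. Then $Az$ vanishes on $K$. For $v\in R$, the number $c_v=(Az)_v$ is a sum of an odd number of odd integers, so it is nonzero. Split $R$ into $R_+$ and $R_-$ by the sign of $c_v$. Since $p^\top Az=0$,
\[
\mu:=\sum_{v\in R_+}p_vc_v=\sum_{w\in R_-}p_w|c_w|>0.
\]
For $v\in R_+$ and $w\in R_-$, let $x^{vw}$ span the kernel of the subgame on $K\cup\{v,w\}$, and extend it by zero. As $Ax^{vw}$ vanishes on $K$, we have $0=(x^{vw})^\top Az=c_vx^{vw}_v+c_wx^{vw}_w$. Both coordinates are nonzero by Lemma~\ref{lem:pf}, so we may scale to have $x^{vw}_v=|c_w|$ and $x^{vw}_w=c_v$. We claim that
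\begin{equation}\label{eq:decomp}
p=\frac1\mu\sum_{v\in R_+}\sum_{w\in R_-}p_vp_w\,x^{vw}.
\end{equation}
The norms $\|x^{vw}\|_1$ take finitely many values, so all sums here converge absolutely.

Call the right side $y$. By the scaling, $y=p$ on $R$. Also $Ay$ vanishes on $K$. Hence $y-p=\lambda z$ for some real $\lambda$, and
\[
\lambda\mu=\sum_{u\in R_+}p_u(Ay)_u=\frac1\mu\sum_{w\in R_-}p_w\sum_{u,v\in R_+}p_up_v(Ax^{vw})_u.
\]
Since $Ax^{vw}$ vanishes on $K\cup\{w\}$, we have $|c_w|(Ax^{vw})_u=(x^{uw})^\top Ax^{vw}$. This is antisymmetric in $u$ and $v$. So each inner sum is zero, $\lambda=0$, and \eqref{eq:decomp} holds. Applying \eqref{eq:small} to each term gives
\[
p(K)\le\frac\rho\mu\sum_{v\in R_+}\sum_{w\in R_-}p_vp_w(|c_w|+c_v)=\rho\,p(R).
\]

\subsubsection*{Attainment and the First Values}
Take an extremal game on $k^+=2m+1$ objects, and blow up a least likely object by $T_{n-m}$. By Lemma~\ref{lem:blow}, the result is playable, has $2n+1$ objects, and attains $\sigma_k$.

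The only playable game on three objects is $T_1$. By Lemma~\ref{lem:small} in the appendix, every equilibrium probability is at least $1/9$ on five objects and at least $1/35$ on seven. The games $T_2$ and $E$ each attain the relevant bound at two objects. This gives $\sigma_1,\dots,\sigma_6$, and shows that towers attain $\sigma_k$ for $k\le4$.

If $5\le k<2n+1$, blow up object $7$ of $E$ by $T_{n-3}$. The resulting equilibrium $p$ satisfies
\[
t_k(p)=\tfrac{27}{35}\,t_k(\pi_n)<t_k(\pi_n).
\]
So $T_n$ does not attain $\sigma_k$, and Theorem~\ref{thm:share} is proved.\qed

\medskip
For later use, Lemma~\ref{lem:pf} shows that every equilibrium probability on nine objects is at least $9^{-5/2}=1/243$. Therefore
\begin{equation}\label{eq:78}
\sigma_7\le1-\tfrac{2}{243},\qquad\sigma_8\le1-\tfrac1{243}.
\end{equation}

\subsection{Towers are Extremal for Ties, Entropy and the Gini Index}

Call an equilibrium \emph{flat} if $h_2(p)<1/2$. To prove Theorem~\ref{thm:nash}, we show that a game whose equilibrium is not flat can be reduced by two objects, and that flat equilibria are never extremal.

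\subsubsection*{Two Heavy Objects can be Removed}

\begin{lem}\label{lem:heavy}
Let $p$ be an equilibrium of $G$, and let $u\to v$ with $p_u+p_v\ge1/2$. Then $p_u=p_v=a$, where
\begin{equation}\label{eq:a}
1-3a=2p(I(u,v)).
\end{equation}
The game $G'=G-\{u,v\}$ is playable, with equilibrium $q$ equal to the restriction of $p/(1-2a)$, and $p\prec Lq$. If $a=1/3$, then $G=L(G')$.
\end{lem}

\begin{proof}
Every object beats a set of probability less than $1/2$, and loses to such a set. So no third object beats both of $u,v$ or loses to both. Each object of $G'$ thus lies in $C=C(u,v)$ or in $I=I(u,v)$. The equations at $u$ and $v$ give $p_v=p(C)-p(I)=p_u$. Then $1=2a+p(C)+p(I)$ gives \eqref{eq:a}. The contributions of $u$ and $v$ cancel in every other equation, so $q$ is an equilibrium of $G'$.

If $a=1/3$, then $I$ is empty, $G=L(G')$ and $p=Lq$. Otherwise $1/4\le a<1/3$, and both $C$ and $I$ are nonempty. By Theorem~\ref{thm:share}, every object $w$ of $G'$ then has $p_w\le(1-2a)/3<a$. So $h_1(p)=a<1/3$, and for $k\ge2$,
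\[
t_k(p)=(1-2a)t_{k-2}(q)\ge\tfrac13t_{k-2}(q)=t_k(Lq).\qedhere
\]
\end{proof}

Repeated use of the lemma shows that a game with equilibrium $\pi_n$ is isomorphic to $T_n$. This includes $n=\infty$, since every object is eventually removed.

\subsubsection*{Flat Equilibria are not Extremal}

\begin{lem}\label{lem:flat}
A flat equilibrium $p$ satisfies $h_3(p)<5/7$, $h_4(p)<5/6$ and $\tau(p)<1/4$.
\end{lem}

\begin{proof}
There are at least five objects. Label them so that $p_1\ge p_2\ge\cdots$.

Suppose that $t=t_3(p)\le2/7$. From $p_1+p_2<1/2$ we get $p_3>1/2-t$, and then $p_1<1/2-p_3<t$. Hence
\[
\gamma:=p_2+p_3-p_1=1-t-2p_1>1-3t\ge\tfrac17.
\]
Every signed sum $\pm p_1\pm p_2\pm p_3$ has absolute value at least $\gamma$. Split the objects $v>3$ into $X_+$ and $X_-$ by the sign of $\sum_{i\le3}A_{vi}p_i$. Sum the equations $p_v(Ap)_v=0$ over one of these two sets. The terms within that set cancel, so
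\[
\gamma\,p(X_\pm)\le p(X_+)\,p(X_-).
\]
Thus if one set is nonempty, the other has probability at least $\gamma$. It follows that both do, and $t\ge2\gamma>2/7$, a contradiction.

Four objects span at most two cyclic triangles, and any two triangles among them share an edge. So some edge $u\to v$ among objects $1,\dots,4$ lies in no cyclic triangle of that subgame. By \eqref{eq:pair}, $p_u+p_v\le2t_4(p)$. The other two of these objects have total probability less than $1/2$. Hence $1-t_4(p)<1/2+2t_4(p)$, so $t_4(p)>1/6$.

If $p_1<1/4$, then $\tau(p)\le p_1<1/4$. Otherwise,
\[
\tau(p)\le p_1^2+p_2(1-p_1)<p_1^2+(\tfrac12-p_1)(1-p_1)=\tfrac14+2(p_1-\tfrac14)(p_1-\tfrac12)\le\tfrac14.\qedhere
\]
\end{proof}

The next proof uses a single-crossing comparison, a classical device for convex inequalities \cite{KN}.

\begin{lem}\label{lem:cross}
If $q$ is a flat equilibrium on $2m+1$ objects, $m\le\infty$, then $F_\phi(q)<F_\phi(\pi_m)$ for all $\phi\in\Phi$.
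\end{lem}

\begin{proof}
If $m=2$, then $q$ is uniform by Lemma~\ref{lem:small}, and the claim follows from $q\prec\pi_2$ and $q\ne\pi_2$. For $m=3$, put $\pi=\pi_3$ and
\[
\omega=\big(\tfrac13,\tfrac4{21},\tfrac4{21},\tfrac5{42},\tfrac{23}{210},\tfrac1{35},\tfrac1{35}\big).
\]
For $m\ge4$, put $\pi=\pi_\infty$ and
\[
\omega=\big(\tfrac13,\tfrac4{21},\tfrac4{21},\tfrac5{42},\tfrac{23}{210},\tfrac1{35},\tfrac{173}{8505},\tfrac1{243},\tfrac1{243}\big).
\]
In both cases $\omega$ is a nonincreasing probability vector whose first six partial sums are $\frac13,\frac{11}{21},\frac57,\frac56,\frac{33}{35},\frac{34}{35}$. So $q\prec\omega$ by Theorem~\ref{thm:share}, Lemma~\ref{lem:flat} and \eqref{eq:78}. Since $\pi\prec\pi_m$, it suffices to show that $F_\phi(\omega)<F_\phi(\pi)$.

Let $\Delta=M_\omega-M_\pi$. For $\theta<1/27$, the minimum for $M_\pi(\theta)$ in \eqref{eq:rep} is attained at some $k\ge6$. For all such $k$ we have $t_k(\omega)\le t_k(\pi)$. Hence $\Delta\le0$ on $(0,1/27]$.

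Away from its corners, the slope of $\Delta$ at $\theta$ is the number of entries of $\omega$ above $\theta$ minus the number of entries of $\pi$ above $\theta$. This is nonnegative on $(1/27,4/21)$ and equals $-1$ on $(4/21,1/3)$. Also $\Delta=0$ on $[1/3,1]$. So there is $\theta_0\in[1/27,4/21]$ with $\Delta\le0$ to its left and $\Delta\ge0$ to its right.

Put $\beta=\theta_0^{5/4}\phi''(\theta_0)>0$. As $\theta^{5/4}\phi''(\theta)$ is nondecreasing,
\[
F_\phi(\pi)-F_\phi(\omega)=\int_0^1\Delta(\theta)\phi''(\theta)\,d\theta
\ge\beta\int_0^1\Delta(\theta)\theta^{-5/4}\,d\theta
=\frac{16\beta}{3}\Big(\sum_i\omega(i)^{3/4}-\sum_i\pi(i)^{3/4}\Big).
\]
The last step is \eqref{eq:rep} for the function $-x^{3/4}$. The following bounds are checked by taking fourth powers.
\[
\begin{array}{c|ccccccc}
x&1/3&4/21&5/42&23/210&1/35&173/8505&1/243\\\hline
x^{3/4}>&.4386&.2883&.2026&.1903&.0694&.0538&.0162
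\end{array}
\]
For $m=3$ they give $\sum\omega(i)^{3/4}>1.546$, while $\sum\pi(i)^{3/4}<1.516$. For $m\ge4$ they give $\sum\omega(i)^{3/4}>1.5637$, while $\sum\pi(i)^{3/4}=2/(3^{3/4}-1)<1.5632$.
\end{proof}

\subsubsection*{Proof of Parts (a) and (b)}
Apply Lemma~\ref{lem:heavy} to $G$, then to $G'$, and so on for as long as possible. The map $q\mapsto Lq$ preserves majorization. So after $j$ steps we have $p\prec L^jq$, where $q$ is the equilibrium of the remaining game.

If we reach a single object, then $p\prec\pi_n$. If the process never stops, then $n=\infty$ and again $p\prec\pi_n$, because $h_k(L^jq)=h_k(\pi_\infty)$ for $k\le2j$. In these cases the inequalities in (a) and (b) follow. Equality in either forces $p$ to be a rearrangement of $\pi_n$, so that $G\cong T_n$.

Otherwise we stop at a flat $q$ on $2(n-j)+1$ objects. The function $\psi(x)=\phi(3^{-j}x)$ lies in $\Phi$, so Lemma~\ref{lem:cross} gives
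\[
F_\phi(p)\le F_\phi(L^jq)=2\sum_{i=1}^j\phi(3^{-i})+F_\psi(q)
<2\sum_{i=1}^j\phi(3^{-i})+F_\psi(\pi_{n-j})=F_\phi(\pi_n).
\]
For (b), put $r(p)=\sum_{k\ge0}t_k(p)$. Then $r(Lq)=\frac53+\frac13r(q)$, so $r(\pi_m)<5/2$ for all finite $m$. By Lemma~\ref{lem:flat},
\[
r(q)>1+\tfrac23+\tfrac12+\tfrac27+\tfrac16>\tfrac52.
\]
Hence $r(p)\ge r(L^jq)>r(L^j\pi_{n-j})=r(\pi_n)$, and (b) follows from \eqref{eq:indices}.

\subsubsection*{Only Towers Have Tie Probability at Least $1/4$}
We have $\tau(\pi_n)=\frac14+\frac34\,9^{-n}$, which gives one direction of (c). For $n=\infty$, the other direction is part (a) with $\phi(x)=x^2$. For finite $n$ we use induction, the case $n=0$ being trivial.

Let $n\ge1$ and $\tau(p)\ge1/4$. Then $p$ is not flat, so Lemma~\ref{lem:heavy} applies, and
\[
\tau(p)-\tfrac14=-a(1-3a)+(1-2a)^2\big(\tau(q)-\tfrac14\big).
\]
As $a\le1/3$, this forces $\tau(q)\ge1/4$. By induction $G'\cong T_{n-1}$. The least entry of $q$ is then $\varepsilon=3^{1-n}$, and $\tau(q)-\frac14=\frac34\varepsilon^2$. If $a<1/3$, then \eqref{eq:a} gives $1-3a\ge2(1-2a)\varepsilon$. Since $a\ge1/4$, we would have
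\[
\tau(p)-\tfrac14\le(1-2a)\varepsilon\big(-2a+\tfrac34(1-2a)\varepsilon\big)<0.
\]
So $a=1/3$ and $G\cong L(T_{n-1})=T_n$.

\subsubsection*{Towers are not Extremal for Small R\'enyi Orders}
Fix $0<\alpha\le3/10$. R\'enyi entropy of order $\alpha$ increases with $P=\sum_vp_v^\alpha$. Put $B=9^\alpha+2\cdot7^\alpha+2\cdot5^\alpha+1$. Passing from a playable game $H$ to the blow-up of object $7$ of $E$ by $H$ adds six objects and replaces $P$ by $(B+P)/35^\alpha$. Iterating from $T_0$, $T_1$ or $T_2$ gives playable games of every odd size, along which $P$ tends to $B/(35^\alpha-1)$. Along the towers, $P$ tends to $2/(3^\alpha-1)$. It remains to show that
\begin{align*}
g(\alpha)&=2(35^\alpha-1)-B(3^\alpha-1)\\
&=2\cdot35^\alpha-27^\alpha-2\cdot21^\alpha-2\cdot15^\alpha+9^\alpha+2\cdot7^\alpha+2\cdot5^\alpha-3^\alpha-1
\end{align*}
is positive. The coefficients change sign three times, so $g$ has at most three real zeros by Descartes' rule for exponential sums. We have $g(0)=g(1)=0$. Direct evaluation gives $g(3/10)>0.0007$ and $g(1/2)<-0.24$, so the third zero lies in $(3/10,1/2)$. Therefore $g>0$ on $(0,3/10]$. This completes the proof of Theorem~\ref{thm:nash}.\qed

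\subsection{Nearly Maximal Score Variance Forces a Tower over a Small Game}

Call a finite playable game \emph{reduced} if it is not of the form $L(H)$. By Lemma~\ref{lem:blow}, every finite playable game is $L^j(H)$ for a reduced $H$ with the same deficit. The game $T_0$ is reduced with deficit zero, and no game on three objects is reduced. So the bounds in Theorem~\ref{thm:score} follow from the next lemma.

\begin{lem}\label{lem:reduced}
A reduced playable game $G$ on $2n+1\ge5$ objects has $D(G)\ge2n-4$.
\end{lem}

\begin{proof}
We use induction on $n$. If $n=2$, then Lemmas~\ref{lem:small} and~\ref{lem:heavy} show that the equilibrium is uniform. All scores are then $2$, and $D(G)=1$. Let $n\ge3$. By induction, every smaller playable game has nonnegative deficit.

We start from the counting argument of \cite[Section 3.1]{M1}. Let $S$ be a set of $k$ objects, $1\le k\le n$, and let $e(S)$ count the wins of members of $S$ over nonmembers. Suppose that some $x\in S$ beats no nonmember. For each $w\notin S$, the cyclic triangle through $w\to x$ shows that a member of $S$ beats $w$. Then $e(S)\ge2n+1-k>k$. Thus $e(S)\ge k$ in all cases, and equality means that each member of $S$ beats exactly one nonmember.

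With $d_v=s_v-n$, the identity $\sum_{v\in S}s_v=\binom k2+e(S)$ becomes
\begin{equation}\label{eq:cut}
-\sum_{v\in S}d_v=\sum_{i=1}^k(n-i)-\big(e(S)-k\big).
\end{equation}
Reversing all edges replaces $d$ by $-d$. It preserves playability, the deficit, and the property of being reduced. Call $S$ \emph{tight} if $1\le k\le n-1$ and $e(S)=k$.

\medskip\noindent\emph{Case 1: neither $G$ nor its reverse has a tight set.}
Define a nonincreasing vector by $b_1=n-2$, $b_i=n-i$ for $2\le i\le n-1$, and $b_n=1$. By \eqref{eq:cut}, for $k\le n$ any $k$ entries of $d$, or of $-d$, have sum at most $b_1+\dots+b_k$. Since $\sum_vd_v=0$, the vector $(b_1,\dots,b_n,0,-b_n,\dots,-b_1)$ majorizes $d$. Hence $\frac12\sum d_v^2\le\sum b_i^2$. For $T_n$ the corresponding half sum is $\sum_{i=0}^{n-1}i^2$. So \eqref{eq:tri} gives
\[
D(G)\ge(n-1)^2-(n-2)^2-1=2n-4.
\]

\medskip\noindent\emph{Case 2: after reversing if necessary, $G$ has a tight set $S$, of size $k$.}
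For $x\in S$, let $f(x)$ be the nonmember that $x$ beats. Put $W=f(S)$, and let $Z$ be the set of objects outside $S\cup W$. Then $|Z|\ge3$, and all of $Z$ beats all of $S$. For $w\in Z$ and $x\in S$, the only possible third object of a cyclic triangle through $w\to x$ is $f(x)$. So all of $W$ beats all of $Z$, and $Z$ is a module.

By Lemma~\ref{lem:blow}, both $G[Z]$ and $Q=G/Z$ are playable. Write $|Q|=2m+1$, so that $2m=k+|W|$ and $m\le k\le n-1$. Exactly $k$ cyclic triangles of $Q$ contain the merged object. Hence $c(G)=c(G[Z])+c(Q)+k(|Z|-1)$. As $|Z|=2(n-m)+1$, this rearranges to
\begin{equation}\label{eq:def}
D(G)=D(G[Z])+D(Q)+2(k-m)(n-m).
\end{equation}

We claim that $k>m$. Otherwise $f$ is injective. Write $S=\{x_1,\dots,x_k\}$, $y_i=f(x_i)$ and $a_i=p_{x_i}+p_{y_i}$. The set $I(x_i,y_i)$ is empty, so $a_i=2p(C(x_i,y_i))$ by \eqref{eq:pair}. Suppose that $x_l\to x_i$. The third object of a cyclic triangle through $y_l\to x_i$ cannot lie in $S$, since only $x_l$ beats $y_l$ there. So it is $y_i$, and $y_i\to y_l$. It follows that $x_l$ and $y_l$ both lie in $C(x_i,y_i)$, and hence $a_i>a_l$.

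Now choose $i$ with $a_i$ largest. Then $x_i$ beats no $x_l$, so $x_l\to x_i$ for every $l\ne i$. Thus $C(x_i,y_i)$ contains $x_l$ and $y_l$ for all $l\ne i$, and it also contains $Z$. This contradicts the assumption that $G$ is reduced, and proves the claim.

Since $2m=k+|W|\ge m+2$, we have $m\ge2$ and $k\ge3$. If $Q$ is reduced, then induction and \eqref{eq:def} give
\[
D(G)\ge(2m-4)+2(n-m)=2n-4.
\]
Otherwise $Q=L(H)$, with added objects $x\to y$. The merged object is $x$ or $y$, because $G$ is reduced. It has $k\ge3$ wins while $x$ has one, so it is $y$. It therefore has exactly one loss, which means that $|W|=1$ and $k-m=m-1$. Now \eqref{eq:def} gives $D(G)\ge2(m-1)(n-m)\ge2(n-2)$, since $m-1$ and $n-m$ are positive integers with sum $n-1$.
\end{proof}

\subsubsection*{The Bound is Sharp}
For $n\ge3$, blow up one object of $T_1$ by $T_1$ and another by $T_{n-2}$. The resulting game $H$ is playable and has $2n+1$ objects. It is reduced, because each object has at least two wins. Also
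\[
c(H)=3(2n-3)+1+(n-2)^2=n^2+2n-4,
\]
so $|H|=D(H)+5$. Every even deficit $D\ge2$ arises in this way. This completes the proof of Theorem~\ref{thm:score}.\qed

\section{Two Remaining Questions}

Theorem~\ref{thm:nash} does not determine the R\'enyi orders between $3/10$ and $3/4$ for which towers of every size are extremal. We do not know whether there is a single threshold.

Theorem~\ref{thm:share} reduces each $\sigma_k$ to a finite computation, which we have carried out only for $k\le6$. For even $k$, the number $1-\sigma_k$ is the least equilibrium probability in a playable game on $k+1$ objects. In the cases computed, $1-\sigma_{k-1}=2(1-\sigma_k)$ for even $k$. Does this always hold?

\section{Appendix: Pfaffian Vectors on Five and Seven Objects}

The following facts concern finitely many games. We give a direct proof so that no enumeration is needed.

\begin{lem}\label{lem:small}
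Up to order, the equilibrium of a playable game on five objects is $(1,1,1,1,1)/5$ or $(3,3,1,1,1)/9$. In a playable game on seven objects, every equilibrium probability is at least $1/35$.
\end{lem}

\begin{proof}
Let the game have $2m+1$ objects, $m\in\{2,3\}$, and take its Pfaffian vector $z$ to be positive. Lemma~\ref{lem:pf} gives $\|z\|_1\le11$ for $m=2$ and $\|z\|_1\le49$ for $m=3$. If no entry of $z$ equals $1$, then $m=3$ and every probability is at least $3/49>1/35$. So assume that $z_v=1$.

Let $M$ be the payoff matrix with $v$ deleted, and let $B=M^{-1}$. The Pfaffian of $M$ is $\pm1$. So for $i\ne j$, $|B_{ij}|$ is the absolute value of the Pfaffian of $M$ with $i$ and $j$ deleted. The entries of $z$ other than $z_v$ form the vector $Ba$ for some sign vector $a$. By skew-symmetry,
\begin{equation}\label{eq:app}
\|z\|_1-1=\sum_{i,j}B_{ij}a_j=\sum_{i<j}B_{ij}(a_j-a_i).
\end{equation}
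At most $m^2$ pairs have $a_i\ne a_j$.

For $m=2$ we have $|B_{ij}|=1$, so $\|z\|_1\le9$. No entry of $z$ exceeds $\|z\|_1/3$, by the case $k=1$ of Theorem~\ref{thm:share}, whose proof does not use this lemma. Since the entries are odd, only the two stated vectors remain.

For $m=3$, each $|B_{ij}|$ with $i<j$ is $1$ or $3$. Let $\delta$ of them equal $3$. The sums of the principal minors of $M$ of orders $2$, $4$ and $6$ are then $15$, $15+8\delta$ and $1$. These are the elementary symmetric functions of $\lambda_1,\lambda_2,\lambda_3>0$, where $\pm\sqrt{-\lambda_i}$ are the eigenvalues of $M$. Therefore $15+8\delta\le15^2/3$, so $\delta\le7$. Also,
\[
\det(\mathrm{Id}+M)=1+15+(15+8\delta)+1=32+8\delta.
\]
The determinant of a $6\times6$ matrix of signs is divisible by $2^5$, as one sees by subtracting its first row from the others. Hence $\delta\in\{0,4\}$. Now \eqref{eq:app} gives $\|z\|_1\le1+2(9+2\delta)\le35$.
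\end{proof}

\begin{thebibliography}{99}

\bibitem{FR1} D.~C. Fisher and J. Ryan, \emph{Optimal strategies for a generalized ``scissors, paper, and stone'' game}, Amer. Math. Monthly \textbf{99} (1992), 935--942.

\bibitem{FR2} D.~C. Fisher and J. Ryan, \emph{Tournament games and positive tournaments}, J. Graph Theory \textbf{19} (1995), 217--236.

\bibitem{FR3} D.~C. Fisher and J. Ryan, \emph{Probabilities within optimal strategies for tournament games}, Discrete Appl. Math. \textbf{56} (1995), 87--91.

\bibitem{HIPT} K.~A. Hansen, R. Ibsen-Jensen, V.~V. Podolskii, and E. Tsigaridas, \emph{Patience of matrix games}, arXiv:1206.1751.

\bibitem{Ka} I. Kaplansky, \emph{A contribution to von Neumann's theory of games. II}, Linear Algebra Appl. \textbf{226--228} (1995), 371--373.

\bibitem{KN} S. Karlin and A. Novikoff, \emph{Generalized convex inequalities}, Pacific J. Math. \textbf{13} (1963), 1251--1279.

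\bibitem{KMPRS} S. Klanderman, M. Montee, A. Piotrowski, A. Rice, and B. Shader, \emph{Determinants of Seidel tournament matrices}, arXiv:2406.09697.

\bibitem{LLL} G. Laffond, J.-F. Laslier, and M. Le Breton, \emph{The bipartisan set of a tournament game}, Games Econom. Behav. \textbf{5} (1993), 182--201.

\bibitem{M1} I. Maimon, \emph{Different forms of imbalance in strongly playable discrete games I: Two-player RPS games}, arXiv:2511.00374.

\bibitem{M2} I. Maimon, \emph{Different forms of imbalance in strongly playable discrete games II: Multi-player RPS games}, arXiv:2511.13736.

\bibitem{SL} B. Sinervo and C.~M. Lively, \emph{The rock--paper--scissors game and the evolution of alternative male strategies}, Nature \textbf{380} (1996), 240--243.

\bibitem{Th} A. Thananopavarn, \emph{Nash equilibria of Rock Paper Scissors variants}, arXiv:2410.13560.

\end{thebibliography}

\end{document}
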